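# A short convergence proof for Lavrentiev prox-regularization of elliptic control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat's convergence theorem for Lavrentiev prox-regularization is derived from a single inequality. The setting is a linear-quadratic elliptic control problem with positive control cost, pointwise state and control bounds, and a Slater control. The regularization parameters are sufficiently small and tend to zero, and the first auxiliary problem is feasible. One test control is admissible for both the original and the regularized problem, and it bounds the errors in the control and in the optimal value at once. No compactness, optimality conditions or Lipschitz estimates are needed. With one additional weak limit argument, the same test control gives Gugat's theorem for problems without control bounds, under his assumptions. Two details of the published statements are corrected, and examples show that the corrections are necessary.

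**Mathematical subject classification:** 49J20, 49M37.

**Key words:** optimal control, pointwise state constraints, Lavrentiev regularization, prox regularization, Slater condition, strong convexity.

## 1 Introduction

Pointwise bounds on the state make elliptic control problems hard to solve, because their multipliers may be measures (see [1]). Lavrentiev regularization avoids this by adding a small multiple $\lambda u$ of the control to the state in the constraint, see for example [8]. Gugat [5] proposed to add $\lambda(u-v)$ instead, where $v$ is the previous iterate, and to include a prox term in the objective function. His main result [5, Theorem 3.2] concerns problems with control bounds and a Slater control. It gives strong convergence of the iterates as the parameters tend to zero, with estimates for the optimal values and for the constraint violation.

The proof in [5], which is the only one known to us, has several stages. Weak\* limit points are identified, and convergence of the norms is deduced from the compactness of the solution operator. Then the optimal value is estimated from above and from below, with two different comparison controls and a Lipschitz bound for the objective function. For the non-prox method, error estimates are given in [3, 4]. The technique of [4], summarized in [7, Section 5], is to write down the variational inequalities of both problems, insert a suitable feasible control into each, add them and estimate the resulting terms.

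Here these steps are replaced by one comparison. We take the midpoint of the two minimizers and move it slightly towards the Slater control. The result is feasible for both problems, so its cost bounds the *larger* of the two optimal values from above. By strong convexity, its cost lies below their *mean*, up to a small error. The difference is inequality (8), from which the convergence of the controls and both halves of the value estimate are read off.

The ingredients are known. Restoring feasibility by a convex combination with a Slater point is classical (see [9]) and is used in [4, 5]. The midpoint argument is that of the projection theorem in Hilbert space. A point feasible for two strongly convex problems is used to compare their minimizers in [2, Lemma 4.1], where a suitable point is assumed to exist. The limit argument in Section 5 is the usual one for approximately feasible minimizing sequences (compare [6]). Our contribution is the choice of the test control and the comparison of maximum and mean.

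Two details in [5] are incorrect as printed. The initial control cannot be arbitrary, since the first auxiliary problem may have no feasible point. Moreover, the bound for the sum of the two constraint violations lacks a factor $\sqrt2$. We assume exactly that the first problem is feasible, and we prove the bound with the optimal factor. All other assertions of [5, Theorems 3.2 and 5.4] are obtained in full, including the order $o(\lambda_k)$ of the violation.

Sections 2 and 3 treat the problem with control bounds, and Sections 4 and 5 the problem without them. Section 6 contains the examples that justify the two corrections.

## 2 The Problem with control bounds

We work in the setting of [5]. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. The norms of $L^2(\Omega)$ and $L^\infty(\Omega)$ are written $\|\cdot\|$ and $\|\cdot\|_\infty$, and inequalities between functions hold almost everywhere. Let
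$$Ay=-\sum_{i,j=1}^N\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$$
be uniformly elliptic with $a_{ij}\in C(\overline\Omega)$. We assume $a_0\ge0$, $a_0\not\equiv0$ and $a_0\in L^r(\Omega)$, where $r\ge Nq/(N+q)$ for some $q>N$. Let $G(u)$ be the weak solution of $Ay=u$ with homogeneous Neumann boundary condition. In Sections 2 and 3 we only use that $G$ is a bounded linear operator on $L^2(\Omega)$.

Fix $\kappa>0$ and $y_d,y_a,y_b,u_a,u_b\in L^\infty(\Omega)$ with $y_a<y_b$ and $u_a\le u_b$. Put
$$K(u)=\tfrac12\|G(u)-y_d\|^2+\tfrac\kappa2\|u\|^2,\qquad U=\{u\in L^2(\Omega):u_a\le u\le u_b\},$$
and $M=\max\{\|u_a\|_\infty,\|u_b\|_\infty\}$. The control problem is
$$\mathbf Q:\qquad\text{minimize }K(u)\quad\text{subject to}\quad u\in U,\quad y_a\le G(u)\le y_b .$$
Its optimal value is denoted by $\nu_*$.

The function $K$ is nonnegative, convex and continuous, and the parallelogram law gives
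$$K\Big(\frac{u+v}2\Big)\le\frac{K(u)+K(v)}2-\frac\kappa8\|u-v\|^2. \tag{1}$$
By (1), every minimizing sequence for $K$ on a nonempty closed convex set is a Cauchy sequence. Hence $K$ has exactly one minimizer on such a set. The same is true after a term $\frac\varepsilon2\|u-v\|^2$ with $\varepsilon\ge0$ has been added. All feasible sets in this paper are closed and convex, so **each problem below has a unique solution as soon as it has a feasible point**.

## 3 The Prox Iteration with control bounds

### 3.1 The algorithm

The method of [5] starts from $u_1\in L^\infty(\Omega)$ and uses nonincreasing parameters $\lambda_k>0$ and $\varepsilon_k\ge0$. Given $u_k$, define the affine map
$$T_k(u)=G(u)+\lambda_k(u-u_k).$$
The next iterate $u_{k+1}$ is the solution of
$$\mathbf Q_k:\qquad\text{minimize }K(u)+\frac{\varepsilon_k}2\|u-u_k\|^2\quad\text{subject to}\quad u\in U,\quad y_a\le T_k(u)\le y_b .$$
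We write $\nu_k$ for the optimal value of $\mathbf Q_k$. The violations of the original state bounds are
$$f_k=(G(u_{k+1})-y_b)_+,\qquad g_k=(y_a-G(u_{k+1}))_+,$$
where $z_+=\max\{z,0\}$.

### 3.2 Existence and convergence of the iterates

**Theorem 3.1.** *Let $\bar\eta\in U$ and $\bar\epsilon>0$ satisfy the Slater condition*
$$y_a+\bar\epsilon\le G(\bar\eta)\le y_b-\bar\epsilon, \tag{2}$$
*and let $2M\lambda_k\le\bar\epsilon$ for all $k$. Assume that $\|u_1\|_\infty\le M$ or, more generally, that $\mathbf Q_1$ has a feasible point. Then $\mathbf Q$ has a unique solution $u_*$ and the iteration is well defined.*

*If $\lambda_k\to0$ and $\varepsilon_k\to0$, then $\|u_k-u_*\|\to0$. Moreover, there are a constant $C>0$ and numbers $r_k\to0$ such that for all $k$*
$$|\nu_k-\nu_*|+\frac\kappa4\|u_{k+1}-u_*\|^2\le C\lambda_k+r_k\varepsilon_k, \tag{3}$$
$$\|f_k\|+\|g_k\|\le\sqrt2\,\lambda_k\|u_{k+1}-u_k\|=o(\lambda_k). \tag{4}$$

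**Proof.** Since $\bar\eta$ is feasible for $\mathbf Q$, the solution $u_*$ exists. Put $\delta_k=2M\lambda_k$ and $\tau_k=\delta_k/\bar\epsilon\in[0,1]$. Suppose first that $\|u_1\|_\infty\le M$. Whenever $\|u_k\|_\infty\le M$, we have
$$|T_k(u)-G(u)|\le\delta_k\le\bar\epsilon\qquad\text{for all }u\in U.$$
Then $\bar\eta$ is feasible for $\mathbf Q_k$, so $u_{k+1}\in U$ exists. By induction this holds for all $k$.

Define the test control
$$w_k=(1-\tau_k)\,\frac{u_*+u_{k+1}}2+\tau_k\bar\eta\ \in U. \tag{5}$$
Let $R$ be either of the affine maps $G$ and $T_k$. They differ by at most $\delta_k$ on $U$, so
$$R(u_*)\le y_b+\delta_k,\qquad R(u_{k+1})\le y_b+\delta_k,\qquad R(\bar\eta)\le y_b+\delta_k-\bar\epsilon .$$
Hence $R(w_k)\le y_b+\delta_k-\tau_k\bar\epsilon=y_b$, and by symmetry $R(w_k)\ge y_a$. Thus $w_k$ is feasible for both $\mathbf Q$ and $\mathbf Q_k$, which gives
$$\max\{\nu_*,\nu_k\}\le K(w_k)+\frac{\varepsilon_k}2\|w_k-u_k\|^2. \tag{6}$$
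On the other hand, convexity, $K\ge0$, (1) and $K(u_{k+1})\le\nu_k$ give
$$K(w_k)\le K\Big(\frac{u_*+u_{k+1}}2\Big)+\tau_kK(\bar\eta)\le\frac{\nu_*+\nu_k}2-\frac\kappa8\|u_{k+1}-u_*\|^2+\tau_kK(\bar\eta). \tag{7}$$
The maximum of two numbers exceeds their mean by half their distance. So (6) and (7) yield
$$|\nu_k-\nu_*|+\frac\kappa4\|u_{k+1}-u_*\|^2\le2\tau_kK(\bar\eta)+\varepsilon_k\|w_k-u_k\|^2. \tag{8}$$

Now let $\lambda_k\to0$ and $\varepsilon_k\to0$. Since $|w_k-u_k|\le2M$, the right-hand side of (8) tends to zero, so $u_k\to u_*$ in $L^2(\Omega)$. By (5) also $w_k\to u_*$, so $r_k=\|w_k-u_k\|^2\to0$. Therefore (8) gives (3) for any $C\ge4MK(\bar\eta)/\bar\epsilon$.

If we only know that $\mathbf Q_1$ is feasible, then $u_2\in U$ exists and the argument applies from $k=2$ on. A larger $C$ covers $k=1$.

Finally, $y_a\le T_k(u_{k+1})\le y_b$ implies $f_k+g_k\le\lambda_k|u_{k+1}-u_k|$, and $f_kg_k=0$. Hence
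$$\|f_k\|^2+\|g_k\|^2\le\lambda_k^2\|u_{k+1}-u_k\|^2, \tag{9}$$
and (4) follows. $\square$

**Remark 3.2.** In [5, Theorem 3.2] it is assumed that $\lambda_k\le1$ and $\lambda_k^{1-p}\le\bar\epsilon/(2M)$ for some $p\in(0,1)$. Then $2M\lambda_k\le\bar\epsilon$ and $\lambda_k\le\lambda_k^p$. So Theorem 3.1 applies, and (3) contains the estimate $|\nu_k-\nu_*|\le C\lambda_k^p+o(\varepsilon_k)$ stated there.

## 4 The Problem without control bounds

We now let $N\in\{2,3\}$ and drop the condition $u\in U$:
$$\mathbf P:\qquad\text{minimize }K(u)\quad\text{subject to}\quad u\in L^2(\Omega),\quad y_a\le G(u)\le y_b .$$
The optimal value is denoted by $\omega_*$. If (2) holds for some $\bar\eta$, then $\mathbf P$ has a unique solution, which we again call $u_*$. As in the setting of [5, Section 4], $G$ maps $L^2(\Omega)$ into $L^\infty(\Omega)$ in these dimensions. We use this only to see that the iterates belong to $L^\infty(\Omega)$.

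## 5 The Prox Iteration without control bounds

Let $\mathbf P_k$ be the problem $\mathbf Q_k$ without the condition $u\in U$. Its optimal value is denoted by $\omega_k$, and its solution defines $u_{k+1}$. The initial control $u_1\in L^\infty(\Omega)$ is arbitrary.

**Theorem 5.1.** *Assume that (2) holds for some $\bar\eta\in L^\infty(\Omega)$ and $\bar\epsilon>0$, and that $u_*\in L^\infty(\Omega)$. Let $p\in(0,1)$, and let each $\lambda_k\in(0,1)$ satisfy*
$$\lambda_k^{1-p}\|\bar\eta-u_k\|_\infty\le\bar\epsilon,\qquad\lambda_k^{1-p}\|u_*-u_k\|_\infty\le\bar\epsilon. \tag{10}$$
*Then the iteration is well defined. If $\lambda_k\to0$ and $\varepsilon_k\to0$, then $\|u_k-u_*\|\to0$, $\omega_k\to\omega_*$, and (4) holds.*

**Proof.** Put $\tau_k=\lambda_k^p$ and $\delta_k=\tau_k\bar\epsilon$. By (10), we have $|T_k(u)-G(u)|\le\delta_k\le\bar\epsilon$ for $u=\bar\eta$ and for $u=u_*$. Thus $\bar\eta$ is feasible for $\mathbf P_k$, and $u_{k+1}$ exists. It lies in $L^\infty(\Omega)$ because $\lambda_k(u_{k+1}-u_k)=T_k(u_{k+1})-G(u_{k+1})$. So (10) can be met in the next step.

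Define $w_k$ by (5). The three bounds after (5), and their lower counterparts, hold for $R=T_k$. Hence $w_k$ is feasible for $\mathbf P_k$. It need not be feasible for $\mathbf P$, so we put $\gamma_k=(\omega_*-K(w_k))_+$. With $\omega$ in place of $\nu$, inequality (6) holds after adding $\gamma_k$ on the right, and (7) is unchanged. Therefore
$$|\omega_k-\omega_*|+\frac\kappa4\|u_{k+1}-u_*\|^2\le2\tau_kK(\bar\eta)+\varepsilon_k\|w_k-u_k\|^2+2\gamma_k. \tag{11}$$

Let $\lambda_k\to0$ and $\varepsilon_k\to0$. Testing $\mathbf P_k$ with $\bar\eta$ gives
$$\frac\kappa2\|u_{k+1}\|^2\le K(\bar\eta)+\varepsilon_k\|\bar\eta\|^2+\varepsilon_k\|u_k\|^2 .$$
Once $\varepsilon_k\le\kappa/4$, this yields $\|u_{k+1}\|^2\le c+\frac12\|u_k\|^2$ with a fixed $c$. Thus $(u_k)$ and $(w_k)$ are bounded in $L^2(\Omega)$.

Every subsequence of $(w_k)$ therefore has a further subsequence with a weak limit $w$. Along it, $T_k(w_k)=G(w_k)+\lambda_k(w_k-u_k)$ converges weakly to $G(w)$. The set $\{y\in L^2(\Omega):y_a\le y\le y_b\}$ is weakly closed, so $w$ is feasible for $\mathbf P$. Weak lower semicontinuity gives $\liminf K(w_k)\ge K(w)\ge\omega_*$ along this subsequence. It follows that $\gamma_k\to0$.

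So the right-hand side of (11) tends to zero. The proof of (9) is unchanged, and (4) follows. $\square$

**Remark 5.2.** This is [5, Theorem 5.4] with the corrected constant in (4). The further hypothesis made there, that $\varepsilon_k\|\bar\eta-u_k\|$ is bounded, has not been used.

## 6 Examples

The following examples are not needed for the proofs. They show that the two changes to the statements of [5] cannot be avoided.

**Example 1.** Take any data and parameters that satisfy the hypotheses of [5, Theorem 3.2], and let $u_1$ be a constant $c>0$. Those hypotheses do not restrict $u_1$. A feasible point $u$ of $\mathbf Q_1$ satisfies
$$0<\lambda_1c\le G(u)+\lambda_1u-y_a .$$
The right-hand side is bounded in $L^2(\Omega)$ uniformly for $u\in U$. Hence $\mathbf Q_1$ has no feasible point if $c$ is large. The proof in [5] tacitly uses the bound $\|u_k\|_\infty\le M$ for $k=1$ as well.

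**Example 2.** In [5], inequality (4) is stated with $1$ in place of $\sqrt2$. We show that no constant below $\sqrt2$ is possible.

Let $\Omega=(0,\pi)^2$, $A=-\Delta+I$ and $\phi(x)=\cos x_1$. Then $G$ is self-adjoint and $G(\phi)=\phi/2$. Take $y_d=0$, $\kappa=3/4$, $u_a=-2$ and $u_b=2$. For $\beta\in(0,1)$ put
$$\lambda_1=\beta^2/16,\qquad z=(\tfrac12-\lambda_1)\phi,\qquad y_a=\min\{z,-\beta\},\qquad y_b=\max\{z,\beta\}.$$
Both $\mathbf Q$ and $\mathbf P$ have the solution $u_*=0$, and (2) holds with $\bar\eta=0$ and $\bar\epsilon=\beta$. Choose $u_1=2\phi$ and $\varepsilon_1=1$. With $p=1/2$, the conditions on $\lambda_1$ in Remark 3.2 and in (10) are satisfied. The later parameters may be any admissible ones.

The gradient of $K(u)+\frac12\|u-u_1\|^2$ at $u=\phi$ is $(\frac14+\frac34-1)\phi=0$. Moreover, $T_1(\phi)=z$ lies between $y_a$ and $y_b$. Hence $u_2=\phi$ for both $\mathbf Q_1$ and $\mathbf P_1$.

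On $E_\beta=\{z\ge\beta\}$ we have $f_1=\lambda_1\phi$, and on $\{z\le-\beta\}$ we have $g_1=-\lambda_1\phi$. By the symmetry $x_1\mapsto\pi-x_1$,
$$\frac{\|f_1\|+\|g_1\|}{\lambda_1\|u_2-u_1\|}\ \ge\ \frac{2\|\phi\|_{L^2(E_\beta)}}{\|\phi\|}\ \longrightarrow\ \sqrt2\qquad(\beta\to0).$$
By (9), the constant $1$ is correct if the left-hand side of (4) is replaced by $\|f_k+g_k\|$.

## 7 Conclusion

For problems with control bounds and a Slater control, the convergence of the Lavrentiev prox iteration and the estimate for its optimal values both follow from inequality (8). Its proof uses one test control, the convexity and nonnegativity of the objective function, and the parallelogram law. Without control bounds, the same test control gives convergence under the assumptions of Theorem 5.1. In that case a weak limit argument is needed for one error term, and no rate is obtained for the controls.
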